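\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\reg}{\mathcal{R}}
\newcommand{\tr}{^{\mathsf{T}}}
\newcommand{\hy}{\widehat{y}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\KL}{\mathrm{KL}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{The price of an unknown Gram matrix \\ in sequential linear regression with the square loss}
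\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online linear regression with the square loss, a regret of about $dB^2\ln T$ can be guaranteed uniformly over $\R^d$ when the final Gram matrix of the features is known in advance. When it is completely unknown and $d\geq 2$, no sublinear guarantee exists. We solve every case in between. Suppose that the normalized Gram matrix is only known to lie in a set $\cA$ of positive definite matrices, on which nothing is assumed. We attach to $\cA$ a depth $r\in\{0,1,2,\ldots,\infty\}$ and prove that the minimax uniform regret is $(d+2r)B^2\ln T+\cO(\ln\ln T)$ if $r$ is finite, and of order $T$ otherwise. No other rate and no other leading constant can occur. The upper bound comes from a forecaster that matches the regret bound of non-linear ridge regression with the best regularization matrix of $\cA$ in hindsight, at an optimal additive cost of $2rB^2\ln T$. We deduce the exact cost of invariance under any real algebraic group of linear changes of the features: it is linear in $T$ if the group contains a unipotent element other than the identity, and otherwise equals $2B^2\ln T$ times the real rank of the group.
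\end{abstract}

\noindent\textbf{Keywords:} adversarial learning, uniform regret, linear regression, scale invariance, minimax constants

\section{Introduction and setting}

We study online linear regression for individual sequences. At each round $t\geq 1$, a feature vector $x_t\in\R^d$ is revealed, the forecaster outputs $\hy_t\in\R$, and an observation $y_t\in[-B,B]$ is revealed. The regret against $u\in\R^d$ is
\[
\reg_T(u)=\sum_{t=1}^T (y_t-\hy_t)^2-\sum_{t=1}^T (y_t-u\cdot x_t)^2\,,
\]
and its supremum over $\R^d$ is called the uniform regret. Forecasters are deterministic. Since the loss is convex, randomization would not help.

\citet{GGHS19} showed that the minimax uniform regret is $dB^2\ln T$ to first order when the features are given beforehand. They noticed that their forecaster only needs the final Gram matrix $G_T=\sum_{t=1}^T x_tx_t\tr$. They asked what remains possible without it, and suggested that the obstacle might be the difficulty of predicting $G_T$. \citet{CQRZ26} proved that the obstacle is real: with no information on the features, the minimax uniform regret is linear in $T$ as soon as $d\geq 2$.

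A learner is usually in neither situation. It may know, for instance, that the coordinates of the features will not be nearly collinear, while having no idea of their units. We therefore ask \emph{how much has to be known about $G_T$, and what each missing piece of information costs.} Given a nonempty set $\cA$ of symmetric positive definite $d\times d$ matrices, we define
\begin{equation}\label{eq:minimax}
\reg^\star_T(\cA)=\inf_{\text{forecasters}}\ \ \sup_{\substack{x_1,\ldots,x_T\in\R^d\\ G_T/T\in\cA}}\ \ \sup_{y_1,\ldots,y_T\in[-B,B]}\ \ \sup_{u\in\R^d}\ \reg_T(u)\,.
\end{equation}
The features are revealed sequentially, and the forecaster knows $\cA$. The two works just cited deal with singletons and with the set of all matrices. We determine $\reg_T^\star(\cA)$, including its leading constant, for every $\cA$. Figure~\ref{fig:examples} lists some special cases.

\begin{figure}[t]
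\centering
\begin{tabular}{lcl}
\hline
What is known about $G_T/T$ & Depth & $\reg_T^\star/B^2$, to first order\\
\hline
Its value, up to a bounded factor & $0$ & $d\ln T$\\
Its value, up to an arbitrary scalar & $1$ & $(d+2)\ln T$\\
Its value, up to the units of $k$ blocks of coordinates & $k$ & $(d+2k)\ln T$\\
A positive lower bound on the spectrum of the correlation matrix & $d$ & $3d\ln T$\\
Nothing, with $d=1$ & $1$ & $3\ln T$\\
Its value, up to adding a multiple of one coordinate to another & $\infty$ & of order $T$\\
\hline
\end{tabular}
\caption{Instances of Theorem~\ref{thm:main}. The depths are given by Proposition~\ref{prop:depth}.}
\label{fig:examples}
\end{figure}

\paragraph{Notation.}
The Euclidean norm is $\|\cdot\|$, and $[m]=\{1,\ldots,m\}$. A positive definite matrix $A$ defines a norm on comparison vectors and the dual norm on features,
\[
\|u\|_A=\sqrt{u\tr Au}\qquad\text{and}\qquad |x|_A=\sqrt{x\tr A^{-1}x}\,,
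\]
so that $|u\cdot x|\leq\|u\|_A\,|x|_A$. The dimension and the set $\cA$ are fixed. Constants hidden in $\cO(\cdot)$ may depend on them, but not on $T$, $B$ or the data.

\paragraph{Earlier works.}
The non-linear ridge regression forecaster is due to \citet{Vovk01} and \citet{AW01}. Uniform regret was first considered by \citet{BKMTW15}, for features known in advance. \citet{MB18} allowed sequentially revealed features under a known covariance budget and further constraints on the sequences. \citet{QRZ24} extended the use of a known design to other losses.

The closest work is that of \citet{CQRZ26}. Besides the linear lower bound for $d\geq2$, they show that the minimax uniform regret is of order $\ln T$ for $d=1$, with unspecified constants, and they obtain sublinear regret under a smoothness condition on random features. We know of no earlier sharp constant in the case where the scale of the features is unknown.

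Forecasters invariant under rescaling of the coordinates, or under all linear maps, were designed by \citet{RML13}, \citet{Kot17}, \citet{KKW19} and \citet{MK20}, for Lipschitz losses and with bounds of square-root type. \citet{MHE22} studied scale-free least squares. These works give upper bounds for particular groups and do not determine which invariances are affordable.

Our proofs borrow several ideas. Experts indexed by the times of their mistakes go back to \citet{Lit88} and \citet{BPS09}. The level and width of Section~\ref{sec:upper} are finite versions of the local rank and multiplicity of \citet{She90}. That such a rank governs an integer growth exponent is the theme of \citet{Bha21}. The lower bounds adapt the redundancy argument of \citet{Ris84} and the shattered trees of \citet{RST15}. Finally, \citet{Mer93} showed in source coding that an unknown change point costs twice as much as an unknown real parameter. The factor $2$ in our results has the same origin.

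\paragraph{Organization of the paper and contributions.}
Section~\ref{sec:known} recalls the two regret bounds on which we build.

Section~\ref{sec:main} defines the depth $r$ of a set $\cA$ and proves the main result, Theorem~\ref{thm:main}: the minimax regret~\eqref{eq:minimax} is $(d+2r)B^2\ln T+\cO(\ln\ln T)$ if $r<\infty$, and is linear otherwise. The set $\cA$ need not be convex, algebraic or even measurable. In particular, the bound $dB^2\ln T$ that \citet{GGHS19} hoped for is achievable exactly when $G_T/T$ is known up to a bounded factor. The upper bound follows from an oracle inequality (Theorem~\ref{thm:upper}) that holds for all sequences and needs no knowledge of $T$ or $B$. Its proof whitens the features online by asking yes-or-no questions about the unknown matrix, and shows that all but $r$ of the answers can be guessed at a bounded cost.

Section~\ref{sec:invariance} determines the cost of scale invariance for every real algebraic group of changes of features. It also states what we leave open. The main limitation is that our forecaster is not computationally efficient.

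\section{Fixed regularization matrix / Reminder of two known results}\label{sec:known}

Let $b_t=\sum_{s=1}^t y_sx_s$. Non-linear ridge regression with regularization matrix $A$ predicts $\hy_t=x_t\tr(A+G_t)^{-1}b_{t-1}$. The next bound is Theorem~11.8 of \citet{CBL06}, applied to the features $A^{-1/2}x_t$.

\begin{theorem}[\citealp{Vovk01,AW01}]\label{thm:vaw}
For all $T\geq1$, all sequences of features and of observations in $[-B,B]$, and all $u\in\R^d$, non-linear ridge regression with the positive definite matrix $A$ satisfies
\[
\reg_T(u)\leq\|u\|_A^2+B^2\ln\det\bigl(I+A^{-1}G_T\bigr)\,.
\]
\end{theorem}

We also use the aggregating algorithm of \citet{Vovk01}. Adaptation to an unknown $B$ by clipping is known \citep{Ger13,MHE22}. Appendix~\ref{app:agg} gives a short proof of the version we need, since the constant $2$ matters here.

\begin{lemma}\label{lem:agg}
Consider countably many experts $e$, with positive weights $\pi_e$ summing to $1$ and real predictions $p_{e,t}$. There is a forecaster that uses only these predictions and the past observations, and that satisfies, for all $T$, all $e$ and all $B\geq\max_{t\leq T}|y_t|$,
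\[
\sum_{t=1}^T(y_t-\hy_t)^2\leq\sum_{t=1}^T(y_t-p_{e,t})^2+2B^2\ln\frac{1}{\pi_e}+4B^2\,.
\]
\end{lemma}

\section{Partially known Gram matrix / New results}\label{sec:main}

Consider first $d=1$, and features that grow very fast. For a given $A$, the numbers $|x_t|_A$ are negligible until some round, at which they become of order $1$. Before that round, every $u$ with $\|u\|_A\leq B$ predicts almost $0$. A forecaster that does not know $A$ must be ready for any of the $T$ rounds to be the first relevant one. In higher dimension, the same surprise may then happen again among the matrices that remain possible. The depth counts how many times it can happen.

\begin{definition}\label{def:depth}
Let $k\geq0$ and $m\geq2$. A \emph{$(k,m)$-cascade} in $\cA$ consists of matrices $A_\xi\in\cA$, indexed by the words $\xi\in[m]^k$, and of vectors $z_\eta\in\R^d$, indexed by the nonempty words of length at most $k$, such that for all $\xi\in[m]^k$ and $l\in[k]$,
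\begin{equation}\label{eq:cascade}
\frac12\leq\bigl|z_{\xi_1\ldots\xi_l}\bigr|_{A_\xi}\leq1
\qquad\text{and}\qquad
\bigl|z_{\xi_1\ldots\xi_{l-1}i}\bigr|_{A_\xi}\leq\frac1m\quad\text{for all } i<\xi_l\,.
\end{equation}
We call $\xi$ a leaf and $z_{\xi_1\ldots\xi_l}$ its $l$-th \emph{visible vector}. The \emph{depth} $r(\cA)$ is the supremum of the integers $k$ such that $\cA$ contains a $(k,m)$-cascade for every $m$.
\end{definition}

A $(k,m)$-cascade contains cascades for all smaller values of $k$ and $m$. We will often use the following form of the pigeonhole principle.

\begin{lemma}\label{lem:color}
Suppose that $M\geq Jm$ and that the leaves of a $(k,M)$-cascade are colored with $J$ colors. One can keep $m$ children of the root, $m$ children of each of these, and so on, so that all remaining leaves have the same color. What remains is a $(k,m)$-cascade.
\end{lemma}

\begin{proof}
Going up from the leaves, give each node a color shared by at least $m$ of its children. Going down from the root, keep $m$ such children and renumber them in increasing order.
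\end{proof}

\begin{theorem}\label{thm:main}
Let $\cA$ be any nonempty set of positive definite $d\times d$ matrices, and let $r=r(\cA)$. If $r<\infty$, then
\[
\reg_T^\star(\cA)=B^2\Bigl((d+2r)\ln T+\cO(\ln\ln T)\Bigr)\,.
\]
If $r=\infty$, then $B^2\lfloor T/2\rfloor/(256\,d^2)\leq\reg_T^\star(\cA)\leq B^2T$ for all $T\geq4d$.
\end{theorem}

The theorem follows from the next two results, which are stronger than what it requires.

\begin{theorem}\label{thm:upper}
Assume that $r=r(\cA)<\infty$. There are a constant $C$ and a forecaster, both depending only on $\cA$, with the following property. For all $T\geq1$, all $x_1,\ldots,x_T\in\R^d$, all $y_1,\ldots,y_T\in[-B,B]$, and simultaneously for all $A\in\cA$ and $u\in\R^d$,
\[
\reg_T(u)\leq\|u\|_A^2+B^2\ln\det\bigl(I+A^{-1}G_T\bigr)+2rB^2\ln T+CB^2\ln\ln(16\,\kappa_TT)\,,
\]
where $\kappa_T=1+\max_{t\leq T}|x_t|_A$. Moreover, if $g$ is an invertible matrix with $g\cA g\tr=\cA$, then the predictions do not change when every $x_t$ is replaced by $gx_t$.
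\end{theorem}

For $\omega\in(0,1]$, an \emph{$\omega$-bounded instance} consists of a matrix $A\in\cA$, a vector $u$ with $\|u\|_A\leq\omega B$, features with $|x_t|_A\leq1$, and observations in $[-B,B]$.

\begin{theorem}\label{thm:lower}
Fix $\omega\in(0,1]$ and any forecaster, which may know $\cA$, $B$ and $T$.
\begin{enumerate}
\item[(i)] Let $k\leq r(\cA)$ be a nonnegative integer. If $T\geq T_0(d,k,\omega)$, then some $\omega$-bounded instance has $\reg_T(u)\geq B^2\bigl((d+2k)\ln T-C(d,k)\ln\ln T\bigr)$.
\item[(ii)] If $r(\cA)=\infty$, then for every $T$, some $\omega$-bounded instance has $\reg_T(u)\geq\omega^2B^2T/(64d)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The first two terms in Theorem~\ref{thm:upper} are the bound of Theorem~\ref{thm:vaw}, now with $A$ chosen in hindsight. On $1$-bounded instances they sum to at most $B^2+dB^2\ln(1+T)$. Theorem~\ref{thm:lower} therefore shows that $2rB^2\ln T$ is, to first order, the exact cost of tuning the regularization matrix online over $\cA$.
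\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Predicting $0$ gives the upper bound $B^2T$. If $r<\infty$, apply Theorem~\ref{thm:upper} with $A=G_T/T$ and with the least squares vector $u^\star$, which attains the uniform regret. The vector $(u^\star\cdot x_t)_{t\leq T}$ is an orthogonal projection of $(y_t)_{t\leq T}$, so $\|u^\star\|_A^2\leq B^2$. The logarithm of the determinant equals $d\ln(1+T)$, and $|x_t|_A^2=T\,x_t\tr G_T^{-1}x_t\leq T$. This proves the upper bound.

For the lower bounds, let $T\geq4d$ and $n=\lfloor T/2\rfloor$. Apply Theorem~\ref{thm:lower} to the first $n$ rounds, with $\omega=1/(2\sqrt d)$. It remains to complete the resulting instance so that $G_T=TA$. Since $|x_t|_A\leq1$, we have $G_n\preceq nA$. Hence $TA-G_n=\sum_{i=1}^dv_iv_i\tr$ for some vectors with $|v_i|_A^2\leq T$. Let $p=\lfloor T/(2d)\rfloor\geq T/(4d)$. Present each vector $v_i/\sqrt p$ during $p$ rounds, and the null vector in any rounds left. In all these rounds set $y_t=u\cdot x_t$, which is allowed because $|u\cdot x_t|\leq\omega B\sqrt{T/p}\leq B$. The vector $u$ suffers no further loss, so $\reg_T(u)\geq\reg_n(u)$.
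\end{proof}

\subsection{Upper bound on the regret / Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

If $A$ were known, we would apply Theorem~\ref{thm:vaw} to the whitened features $A^{-1/2}x_t$. Step~1 shows that approximately whitened features can be produced online from the answers to simple questions about $A$. Step~2 shows that the answers can be described very briefly. Step~3 aggregates over the descriptions. We use the constants
\[
c_0=\bigl(12\sqrt d\bigr)^{-d}\qquad\text{and}\qquad C_0=6\bigl(1+\sqrt d/c_0\bigr)\,.
\]
A \emph{test} is a vector $v\in\R^d$, to be answered by ``small'' or ``large''. It is \emph{admissible} for $A$ if $|v|_A\leq C_0$. The answer ``small'' is \emph{correct} if $|v|_A\leq3$, and the answer ``large'' is correct if $|v|_A\geq1$. Both answers may be correct.

\paragraph{Step 1: Whitening with tests.}
For $0\leq j\leq d$, fix a finite subset $N_j$ of the Euclidean ball of radius $1/c_0$ in $\R^j$, such that every point of the ball is within distance $1/(12\sqrt d)$ of $N_j$. The set $N_0$ has one element, which gives empty sums below.

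The procedure has a parameter $\kappa\geq1$. It maintains a list $e_1,\ldots,e_j$ of vectors, initially empty. At round $t$, it sets $\varepsilon_t=1/(16\kappa t^2)$, $w=x_t$, $a=0\in\R^d$ and $\rho=\kappa$. It then repeats the following as long as $\rho>\varepsilon_t$.
\begin{itemize}
\item Submit the tests $6\bigl(w/\rho-\sum_{i\leq j}b_ie_i\bigr)$ for $b\in N_j$, in a fixed order.
\item If some test is answered ``small'', take the first such $b$. Subtract $\rho\sum_{i\leq j} b_ie_i$ from $w$, add $\rho b$ to the first $j$ coordinates of $a$, and halve $\rho$.
\item Otherwise, append $e_{j+1}=w/\rho$ to the list, set $a_{j+1}=\rho$ and $w=0$, and leave the loop.
\end{itemize}
The output of the round is $\tx_t=a$. The first $T$ rounds use $\cO\bigl(T\ln(2\kappa T)\bigr)$ tests.

\begin{lemma}\label{lem:whiten}
Let $A$ satisfy $|x_t|_A\leq\kappa$ for $t\leq T$. As long as the answers are correct for $A$, the tests of the first $T$ rounds are admissible for $A$. If all these answers are correct, then the list never has more than $d$ elements, and non-linear ridge regression with matrix $I/(2d)$, run on the features $\tx_t$, outputs predictions $p_t$ such that for all $u\in\R^d$,
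\[
\sum_{t=1}^T(y_t-p_t)^2-\sum_{t=1}^T(y_t-u\cdot x_t)^2\leq\|u\|_A^2+B^2\ln\det\bigl(I+A^{-1}G_T\bigr)+\cO(B^2)\,.
\]
\end{lemma}

\begin{proof}
Distances and projections refer to $|\cdot|_A$. We check that the following properties are maintained:
\begin{enumerate}
\item[(a)] $x_t=\sum_ia_ie_i+w$ and $|w|_A\leq\rho$;
\item[(b)] each $e_i$ has $|e_i|_A\leq1$ and lies at distance at least $1/12$ from the span of $e_1,\ldots,e_{i-1}$.
\end{enumerate}
Under (b), the vectors $e_i$ are linearly independent, so $j\leq d$. The matrix of their inner products has determinant at least $12^{-2d}$ and trace at most $d$. Its eigenvalues thus lie in $[c_0^2,d]$, that is,
\begin{equation}\label{eq:frame}
c_0\|b\|\leq\Bigl|\sum_{i\leq j}b_ie_i\Bigr|_A\leq\sqrt d\,\|b\|\qquad\text{for all } b\in\R^j.
\end{equation}
Together with (a), this shows that the tests are admissible. A correct answer ``small'' means that the new $w$ has norm at most half of the old $\rho$, so (a) is preserved. Suppose now that all the answers are ``large''. Then $w/\rho$ is at distance at least $1/6$ from $\sum_i b_ie_i$ for all $b\in N_j$. The projection of $w/\rho$ on the span of the list has norm at most $1$. By~\eqref{eq:frame}, it is within $1/12$ of one of these points. Hence $w/\rho$ is at distance at least $1/12$ from the span, and (b) is preserved.

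Let $E$ be the $d\times j$ matrix whose columns form the list after round $T$. The last $d-j$ coordinates of all the $\tx_t$ vanish, and we drop them. Then $x_t=E\tx_t+w_t$ with $|w_t|_A\leq\varepsilon_t$. Let $\widetilde u=E\tr u$ and $s=\|u\|_A$. We have $\|\widetilde u\|^2\leq ds^2$ and $\widetilde u\cdot\tx_t=u\cdot x_t-u\cdot w_t$. Using $2Bs\leq B^2+s^2$,
\[
(y_t-\widetilde u\cdot\tx_t)^2-(y_t-u\cdot x_t)^2\leq2(B+\kappa s)s\,\varepsilon_t+s^2\varepsilon_t^2\leq B^2\varepsilon_t+4\kappa\varepsilon_ts^2\,.
\]
These terms sum to at most $B^2+s^2/2$. With $\tG=\sum_{t\leq T}\tx_t\tx_t\tr$, Theorem~\ref{thm:vaw} applied to $\widetilde u$ then bounds the left-hand side of the lemma by
\[
B^2+s^2+B^2\ln\det(I+2d\,\tG)\,.
\]
Let $F=A^{-1/2}E$ and $H=A^{-1/2}G_TA^{-1/2}$. Then $F\tr F\succeq c_0^2I$ by~\eqref{eq:frame}. Since $F\tx_t=A^{-1/2}(x_t-w_t)$, we also have $F\tG F\tr\preceq2H+2\sum_t\varepsilon_t^2\,I\preceq2H+I$. Therefore
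\[
\det(I+2d\,\tG)\leq\det\bigl(I+2dc_0^{-2}F\tG F\tr\bigr)\leq\bigl(1+4dc_0^{-2}\bigr)^d\det(I+H)\,.\qedhere
\]
\end{proof}

\paragraph{Step 2: Guessing the answers.}
We need a looser and more symmetric relative of cascades. A \emph{comb} of length $\ell$ in a family $\cS\subseteq\cA$ is a sequence of vectors $v_1,\ldots,v_\ell$ and of subfamilies $\cS_1,\ldots,\cS_\ell\subseteq\cS$, its \emph{teeth}, such that
\begin{align*}
|v_i|_A&\leq C_0 &&\text{for } i\leq j \text{ and } A\in\cS_j\,,\\
\bigl|\,|v_i|_A-|v_i|_{A'}\bigr|&\geq1 &&\text{for } i<j,\ A\in\cS_i \text{ and } A'\in\cS_j\,.
\end{align*}
A family is \emph{$(0,M)$-rich} if it is nonempty. It is \emph{$(k+1,M)$-rich} if it contains a comb of length $M$ whose teeth are $(k,M)$-rich. Richness is preserved by enlarging the family and by decreasing $k$ or $M$. The next lemma is proved in Appendix~\ref{app:comb}.

\begin{lemma}\label{lem:comb}
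For all $k$ and $m$, there is $M$ such that every $(k,M)$-rich family contains a $(k,m)$-cascade.
\end{lemma}

Since $r(\cA)=r$, we can fix $M\geq2$ such that $\cA$ is not $(r+1,M)$-rich. The \emph{level} of $\cS\subseteq\cA$ is the largest $k$ such that $\cS$ is $(k,M)$-rich, and the empty family has level $-1$. If $\cS$ has level $k\geq0$, its \emph{width} is the largest length of a comb in $\cS$ with $(k,M)$-rich teeth. Levels are at most $r$. Widths lie between $1$ (take $v_1=0$ and $\cS_1=\cS$) and $M-1$.

A \emph{script} consists of $r$ nonnegative integers $n_1,\ldots,n_r$ and of a string of $(r+1)M$ bits. It answers the successive tests, numbered $1,2,\ldots$, while maintaining a family $\cS$ that is initially $\cA$. On receiving a test $v$, it forms
\[
\cS^-=\{A\in\cS:|v|_A<1\}\qquad\text{and}\qquad\cS^+=\{A\in\cS:3<|v|_A\leq C_0\}\,.
\]
\begin{itemize}
\item \emph{Fork.} If $\cS^-$ and $\cS^+$ both have the same level as $\cS$, the script reads its next bit. Depending on this bit, it either answers ``small'' and replaces $\cS$ by $\{A\in\cS:|v|_A\leq2\}$, or answers ``large'' and replaces $\cS$ by $\{A\in\cS:2<|v|_A\leq C_0\}$.
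\item \emph{Default.} Otherwise, if $\cS^-$ has a lower level than $\cS$, the default answer is ``large'' and we put $\cS'=\cS^-$. If not, the default answer is ``small'' and we put $\cS'=\cS^+$. The script gives the default answer and keeps $\cS$, unless the number of the test is one of $n_1,\ldots,n_r$. In that case it makes a \emph{correction}: it gives the other answer and replaces $\cS$ by $\cS'$.
\end{itemize}

\begin{lemma}\label{lem:script}
Let $A\in\cA$. Consider a deterministic procedure that submits at most $n$ tests, which are admissible for $A$ as long as the earlier answers were correct. Then some script with $n_1,\ldots,n_r\leq n$ answers all its tests correctly for $A$.
\end{lemma}

\begin{proof}
We build the script along the run. At a fork, choose the bit for which $A$ stays in $\cS$; the answer is then correct. Elsewhere, make a correction exactly when the default answer is incorrect. In that case $A\in\cS'$, and the other answer is correct. Thus all answers are correct and $A$ always belongs to $\cS$. Each correction lowers the level, so there are at most $r$ of them. Unused integers $n_i$ are set to $0$.

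It remains to count the forks. The new family contains one of $\cS^-$ and $\cS^+$, so its level is unchanged. On the other of these two sets, the values $|v|_A$ differ by at least $1$ from all the values taken on the new family. Placing $v$ and that other set in front of a comb of the new family therefore gives a longer comb of the old family. Hence every fork lowers the width. There are fewer than $M$ forks at each of the $r+1$ levels, and the bits suffice.
\end{proof}

\paragraph{Step 3: Aggregation.}
An expert is given by a script and an integer $h\geq0$. It runs Step~1 with $\kappa=2^{2^h}$, lets the script answer the tests, and predicts as in Lemma~\ref{lem:whiten}. If it runs out of bits, or its family becomes empty, or its list would exceed $d$ vectors, it predicts $0$ from then on. Its weight is
\[
\pi=2^{-h-1}\,2^{-(r+1)M}\prod_{i=1}^rq(n_i)\,,
\]
where $q$ is the probability distribution on the nonnegative integers proportional to $1/\bigl((n+2)\ln^2(n+2)\bigr)$. Our forecaster combines these experts by Lemma~\ref{lem:agg}.

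Fix $T$, the data and $A\in\cA$, and let $\Lambda=\ln\ln(16\kappa_TT)\geq1$. Take the least $h$ with $\kappa=2^{2^h}\geq\kappa_T$. Then $\kappa\leq2\kappa_T^2$ and $h=\cO(\Lambda)$. The first $T$ rounds use at most $n$ tests, where $\ln n=\ln T+\cO(\Lambda)$. By Lemmas~\ref{lem:whiten} and~\ref{lem:script}, some expert satisfies the bound of Lemma~\ref{lem:whiten} and has
\[
\ln(1/\pi)\leq r\ln T+\cO(\Lambda)\,.
\]
Lemma~\ref{lem:agg} now gives the stated regret bound.

Finally, suppose that $g\cA g\tr=\cA$. Since $|gv|_{gAg\tr}=|v|_A$, the map $\cS\mapsto g\cS g\tr$ preserves levels. By induction on the tests, replacing each $x_t$ by $gx_t$ replaces each test $v$ by $gv$ and each family $\cS$ by $g\cS g\tr$, and leaves the answers unchanged. The outputs $\tx_t$ of every expert are then unchanged, and so are the predictions. \qed

\subsection{Lower bounds on the regret / Proof of Theorem~\ref{thm:lower}}

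By homogeneity we take $B=1$.

\paragraph{Proof of (i).}
We construct about $T^{k+d/2}$ hypotheses that can be told apart from the observations alone. The features depend on the hypothesis, but with high probability they only reveal what the past observations have already revealed. Throughout, $T$ is large enough in terms of $d$, $k$ and $\omega$, and
\[
\beta=\frac{1}{\sqrt{\ln T}}\,,\qquad\ell=\lceil\ln^3T\rceil\,,\qquad m=\Bigl\lfloor\frac{T}{2(k+1)\ell}\Bigr\rfloor\,,\qquad L=\Bigl\lfloor\frac{\sqrt T}{\ln^2T}\Bigr\rfloor\,.
\]

\emph{The hypotheses.} Take a $(k,m)$-cascade. There is $\gamma=\gamma(d,k)\in(0,1/8]$ such that each leaf $\xi$ has a vector $u_\xi$ with $\|u_\xi\|_{A_\xi}=1/2$ and $|u_\xi\cdot z|\geq4\gamma$ for each of its $k$ visible vectors $z$. Indeed, in coordinates where $A_\xi=I$, a uniform point of the sphere violates any one of these conditions with a probability that tends to $0$ with $\gamma$, uniformly over $\|z\|\geq1/2$.

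Let $e_{\xi,1},\ldots,e_{\xi,d}$ be an orthonormal basis for $|\cdot|_{A_\xi}$. A hypothesis is a pair $h=(\xi,\nu)\in[m]^k\times[L]^d$. Its comparison vector is $u_h=\beta(u_\xi+w)$, where $w$ is defined by $w\cdot e_{\xi,i}=\gamma\nu_i/(L\sqrt d)$ for $i\in[d]$. Then $\|w\|_{A_\xi}\leq\gamma$ and $\|u_h\|_{A_\xi}\leq\beta\leq\omega$. The number $H=m^kL^d$ of hypotheses satisfies
\begin{equation}\label{eq:H}
2\ln H=(d+2k)\ln T-\cO(\ln\ln T)\,.
\end{equation}

The features of $h$ are deterministic and come in two phases. In the first phase, for $l=1,\ldots,k$ and then $i=1,\ldots,\xi_l$, the vector $z_{\xi_1\ldots\xi_{l-1}i}$ is presented during a block of $\ell$ rounds. In the second phase, each $e_{\xi,i}$ is presented during a block of $\lfloor T/(2d)\rfloor$ rounds. Each phase takes at most $T/2$ rounds, and the remaining features are null. All features satisfy $|x_t|_{A_\xi}\leq1$. Under the law $P_h$, the observations $y_t\in\{-1,1\}$ are independent, with means $f_t=u_h\cdot x_t\in[-\beta,\beta]$.

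\emph{A decoder.} In the first phase, $|f_t|\geq3\beta\gamma$ on the blocks of visible vectors, and $|f_t|\leq\beta/m\leq\beta\gamma$ on the other blocks. Consider the following rule, which chooses each feature from the past observations only. Having decoded $\xi_1,\ldots,\xi_{l-1}$, it presents the blocks $i=1,2,\ldots$ in turn. It stops when the average observation of a block exceeds $2\beta\gamma$ in absolute value, or when $i=m$, and sets $\xi_l=i$. It then runs the second phase for the decoded leaf, and decodes each $\nu_i$ as the value whose mean is nearest to the average of the corresponding block.

Let $D_h\subseteq\{-1,1\}^T$ be the event that the rule decodes $h$. These events are disjoint, and on $D_h$ the rule produces exactly the features of $h$. Under $P_h$, the event $D_h$ holds as soon as every block average differs from its mean by less than $\beta\gamma$ in the first phase, and by less than $\beta\gamma/(2L\sqrt d)$ in the second. Hoeffding's inequality gives
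\[
1-P_h(D_h)\leq2T\exp\Bigl(-\frac{\gamma^2\ln^2T}{2}\Bigr)+2d\exp\Bigl(-\frac{\gamma^2\ln^3T}{32d^2}\Bigr)\leq\frac1T\,.
\]

\emph{From decoding to regret.} Let $\bar y_t$ be the prediction of the forecaster, clipped to $[-\beta,\beta]$. Let $Q_h$ be the law on $\{-1,1\}^T$ under which $y_t$ has conditional mean $\bar y_t$, when the forecaster is given the features of $h$. Define $Q$ in the same way, with the features produced by the decoder. Then $Q_h(D_h)=Q(D_h)$. As the events are disjoint, some $h$ has $Q_h(D_h)\leq1/H$. For this $h$, the data-processing inequality yields
\[
\KL(P_h,Q_h)\geq P_h(D_h)\ln\frac{1}{Q_h(D_h)}-\ln2\geq\Bigl(1-\frac1T\Bigr)\ln H-\ln2\,.
\]
The divergence between two laws on $\{-1,1\}$ with means $p,q\in[-\beta,\beta]$ is at most $(p-q)^2/\bigl(2(1-\beta^2)\bigr)$, because its second derivative in $p$ is $1/(1-p^2)$. By the chain rule,
\[
\E_{P_h}\bigl[\reg_T(u_h)\bigr]=\sum_{t=1}^T\E_{P_h}\bigl[(\hy_t-f_t)^2\bigr]\geq\sum_{t=1}^T\E_{P_h}\bigl[(\bar y_t-f_t)^2\bigr]\geq2(1-\beta^2)\,\KL(P_h,Q_h)\,.
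\]
Since $\beta^2\ln H=\cO(1)$, the claim follows from~\eqref{eq:H}.

\paragraph{Proof of (ii).}
Let $k=2dT$ and take a $(k,M)$-cascade with $M\geq2(2d)^k$. In particular, $M\geq4\sqrt d$. For each leaf $\xi$, fix an orthonormal basis $u_{\xi,1},\ldots,u_{\xi,d}$ for $\|\cdot\|_{A_\xi}$. Each visible vector $z$ of $\xi$ satisfies $\sigma\,u_{\xi,i}\cdot z\geq1/(2\sqrt d)$ for some pair $(i,\sigma)\in[d]\times\{-1,1\}$. Color $\xi$ by a list of $k$ such pairs, one per level. Lemma~\ref{lem:color} gives a binary subtree on which the list is constant. Some pair $(i,\sigma)$ occurs in this list at least $T$ times. Select $T$ of the levels where it occurs, and set $u_\xi=\omega\sigma u_{\xi,i}$ and $c=\omega/(2\sqrt d)$.

We walk down the subtree. At a level that is not selected, we move to either child and play no round. At a selected level, we present the vector $z$ attached to the first of the two children. Then $u_\xi\cdot z\in[c,1]$ for all leaves below the first child, and $|u_\xi\cdot z|\leq\omega/M\leq c/2$ for all leaves below the second. In both cases $|z|_{A_\xi}\leq1$. If $\hy_t\leq3c/4$, we set $y_t=1$ and move to the first child. Otherwise we set $y_t=-1$ and move to the second.

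Let $\xi$ be the leaf reached. At each round, $u_\xi\cdot x_t$ lies between $\hy_t$ and $y_t$, at distance at least $c/4$ from $\hy_t$. Each round thus adds at least $c^2/16=\omega^2/(64d)$ to $\reg_T(u_\xi)$. \qed

\section{Scale invariance / New result}\label{sec:invariance}

\citet{GGHS19} trace the weakness of the usual ridge bound to a lack of scale invariance. We can now say exactly how much invariance a sequential forecaster can afford. We first record the depth of the main families, proved in Appendix~\ref{app:depth}. Two norms are \emph{$C$-close} if their ratio lies in $[1/C,C]$. For an invertible matrix $g$, we write $A_g=(g\tr g)^{-1}$, so that $|x|_{A_g}=\|gx\|$. Recall that $g$ is unipotent if $g-I$ is nilpotent.

\begin{proposition}\label{prop:depth}
\begin{enumerate}
\item[(a)] We have $r(\cA)=0$ if and only if $I/C\preceq A\preceq CI$ for some $C$ and all $A\in\cA$.
\item[(b)] Fix a basis of $\R^d$ and a linear subspace $W\subseteq\R^d$. For $s\in W$, let $N_s(x)=\max_ie^{s_i}|x_i|$, where the $x_i$ are the coordinates of $x$ in this basis. Suppose that for some $C$, every norm $|\cdot|_A$ with $A\in\cA$ is $C$-close to some $N_s$, and conversely. Then $r(\cA)=\dim W$.
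\item[(c)] If $g\neq I$ is unipotent and $A_{g^n}\in\cA$ for all $n\geq1$, then $r(\cA)=\infty$.
\end{enumerate}
\end{proposition}

Let $\cG$ be a group of invertible $d\times d$ matrices. A forecaster is \emph{$\cG$-invariant} if, for every $g\in\cG$, its predictions are unchanged when all the $x_t$ are replaced by $gx_t$. We evaluate such forecasters on the classical bounded problem:
\[
\reg_T^{\mathrm{inv}}(\cG)=\inf_{\cG\text{-invariant forecasters}}\ \ \sup_{\|x_t\|\leq1,\ |y_t|\leq B}\ \ \sup_{\|u\|\leq B}\ \reg_T(u)\,.
\]
Without the invariance constraint, the value is $dB^2\ln T$ to first order. The real rank of a real algebraic group is the dimension of its maximal split tori. Informally, it is the number of independent scalings that the group contains.

\begin{theorem}\label{thm:groups}
Let $\cG$ be a real algebraic subgroup of $\mathrm{GL}_d(\R)$. If $\cG$ contains a unipotent element other than $I$, then $\reg_T^{\mathrm{inv}}(\cG)\geq B^2T/(64d)$ for all $T$. Otherwise, with $r$ the real rank of $\cG$,
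\[
\reg_T^{\mathrm{inv}}(\cG)=B^2\Bigl((d+2r)\ln T+\cO(\ln\ln T)\Bigr)\,.
\]
For an arbitrary subgroup $\cG$, the same alternative holds according to whether the depth $r$ of $\cA_{\cG}=\{A_g:g\in\cG\}$ is infinite or finite.
\end{theorem}

To first order, invariance under rotations is therefore free. Invariance under a common change of unit costs $2B^2\ln T$, and invariance under a separate change of unit for each coordinate costs $2dB^2\ln T$. Invariance under a single shear makes learning impossible, even with bounded features and bounded comparison vectors.

\begin{proof}
We start with an arbitrary subgroup. Apply Theorem~\ref{thm:lower} with $\omega=1$ to $\cA_{\cG}$ and to a $\cG$-invariant forecaster. We get an instance with some matrix $A_g$. Replacing $x_t$ by $gx_t$ and $u$ by $(g\tr)^{-1}u$ changes neither the predictions nor the regret, and gives an instance of the classical bounded problem. This proves the lower bounds. For the upper bound, note that $gA_hg\tr=A_{hg^{-1}}$. The forecaster of Theorem~\ref{thm:upper} for $\cA_{\cG}$ is thus $\cG$-invariant, and we apply its bound with $A=I$.

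Now let $\cG$ be algebraic. If it contains a unipotent element other than $I$, Proposition~\ref{prop:depth}(c) applies. Otherwise we use the following standard consequence of the structure theory \citep{BT65}. Such a group has a trivial unipotent radical and an anisotropic, hence compact, semisimple part. It can therefore be written $\cG=KD$, where $K$ is a compact set and $D$ is the identity component of a maximal split torus. In a suitable basis, $D=\{\operatorname{diag}(e^{s_1},\ldots,e^{s_d}):s\in W\}$ for a subspace $W$ whose dimension is the real rank. By compactness of $K$, the hypothesis of Proposition~\ref{prop:depth}(b) holds.
\end{proof}

\subsection{Open question---Computation and the remainder term}

Our forecaster compares the levels of subfamilies of $\cA$ and relies on about $T^r$ experts. It settles the value of the game but is not a practical algorithm. The constant $C$ in Theorem~\ref{thm:upper} comes from Ramsey's theorem, so our results say little when $d$ grows with $T$. For the family of diagonal matrices, is there a forecaster with regret $(3d+o(1))B^2\ln T$ that runs in time polynomial in $d$ and $T$? We also do not know the exact size of the $\ln\ln T$ term.

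\subsection{Two further remarks}

\begin{remark}[A uniform bound that ignores units]
Let $\cA$ be the set of positive diagonal matrices, whose depth is $d$. Take any features with $G_T$ invertible. Let $D_T$ be the diagonal part of $G_T$, and let $\mu\in(0,1]$ be the smallest eigenvalue of the correlation matrix $D_T^{-1/2}G_TD_T^{-1/2}$. For $A=\mu D_T/T$ we have $TA\preceq G_T$, so the least squares vector satisfies $\|u^\star\|_A\leq B$. Moreover, $A^{-1}G_T$ has trace $dT/\mu$. Theorem~\ref{thm:upper} gives
\[
\sup_{u\in\R^d}\reg_T(u)\leq B^2\Bigl(3d\ln T+d\ln\frac1\mu+\cO\bigl(\ln\ln(16T/\mu)\bigr)\Bigr)\,,
\]
with no knowledge of $B$, $T$ or $\mu$. The features enter only through their final collinearity. By contrast, the sequential bound of \citet[Section~4]{GGHS19} involves ratios between the eigenvalues of $G_T$ and those of early Gram matrices, which can be arbitrarily large even when $\mu=1$.
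\end{remark}

\begin{remark}[Self-normalized martingales]
Let $(y_t)$ be a martingale difference sequence bounded by $B$, let $(x_t)$ be predictable, and let $r=r(\cA)<\infty$. With probability at least $1-\delta$, for all $T$ and all $A\in\cA$,
\[
b_T\tr(A+G_T)^{-1}b_T\leq B^2\Bigl(\ln\det\bigl(I+A^{-1}G_T\bigr)+2\ln\frac1\delta+2r\ln T+\cO\bigl(\ln\ln(16\kappa_TT)\bigr)\Bigr)\,.
\]
This is the inequality of \citet{APS11}, for bounded noise, with a regularization matrix chosen after seeing the data. It follows from the usual passage from regret to martingale bounds, as in \citet{CQRZ26}. Maximizing over $u$ in Theorem~\ref{thm:upper} gives the inequality with $Z_T=\sum_{t\leq T}(2\hy_ty_t-\hy_t^2)$ in place of $2B^2\ln(1/\delta)$. By Hoeffding's lemma, $\exp\bigl(Z_T/(2B^2)\bigr)$ is a supermartingale, and Ville's inequality concludes. Measurability is not an issue: by continuity we may replace $\cA$ by a countable dense subset, and the forecaster is then Borel, because richness is witnessed by finitely many matrices.
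\end{remark}

\appendix

\section{Details on the proof of Theorem~\ref{thm:upper}: proof of Lemma~\ref{lem:comb}}\label{app:comb}

We use the analogue of Lemma~\ref{lem:color} for combs: if a $(k,JM)$-rich family is partitioned into $J$ classes, then one class is $(k,M)$-rich. This is clear for $k=0$. For larger $k$, each of the $JM$ teeth meets some class in a $(k-1,M)$-rich set, by induction. Some class is chosen by $M$ teeth, and these $M$ intersections form a comb.

We prove the lemma by induction on $k$, the case $k=0$ being trivial. Fix $m\geq2$ and let $M'$ be suitable for $(k,m)$. Set
\[
\delta=\frac{1}{m+1}\qquad\text{and}\qquad n'=m+2+\bigl\lceil(1+2C_0/\delta)^d\bigr\rceil\,.
\]
By Ramsey's theorem, there is $n$ with the following property. If the pairs of $[n]$ are colored with $\lfloor C_0/\delta\rfloor+1$ colors and its triples with two colors, then some subset of size $n'$ is monochromatic for both colorings.

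Let $\cS$ be $(k+1,M)$-rich, where $M\geq n$ is specified below. It contains a comb $(v_j,\cS_j)_{j\leq n}$ with $(k,M)$-rich teeth. The \emph{record} of $A\in\cS_j$ is the list of the integer parts of
\[
|v_i|_A/\delta\quad\text{and}\quad|v_i-v_{i'}|_A/\delta\,,\qquad i,i'\leq j\,.
\]
These numbers are at most $2C_0/\delta$, so there are at most $J$ possible records, for some $J$ that depends only on $d$ and $m$. We take $M\geq JM'$ and shrink each tooth to a $(k,M')$-rich subfamily on which the record is constant.

Color each pair $i<j$ by the value of $\lfloor|v_i|_A/\delta\rfloor$ on $\cS_j$. Color each triple $i<i'<j$ according to whether $|v_i-v_{i'}|_A<\delta$ on $\cS_j$. Keep a monochromatic set of $n'$ indices and renumber them $1,\ldots,n'$. For $A\in\cS_{n'}$, the vectors $v_1,\ldots,v_{n'-1}$ lie in a ball of radius $C_0$ for $|\cdot|_A$. Such a ball contains at most $(1+2C_0/\delta)^d$ points at mutual distances at least $\delta$. Two of the vectors are therefore closer than $\delta$. As all triples have the same color,
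\begin{equation}\label{eq:close}
|v_i-v_{i'}|_A<\delta\qquad\text{whenever } i<i'<j \text{ and } A\in\cS_j\,.
\end{equation}

For $2\leq j\leq m+1$, let $z_j=v_j-v_{j-1}$. Take $A\in\cS_j$ and $A'\in\cS_{j+1}$. The pairs $(j-1,j)$ and $(j,j+1)$ have the same color, so $|v_{j-1}|_A$ and $|v_j|_{A'}$ differ by less than $\delta$. By the definition of a comb, $|v_j|_A$ and $|v_j|_{A'}$ differ by at least $1$. Hence
\[
|z_j|_A\geq\bigl|\,|v_j|_A-|v_{j-1}|_A\bigr|\geq1-\delta\,.
\]
Let $\sigma_j\geq1-\delta$ be the supremum of $|z_j|_A$ over $\cS_j$, and note that $\delta/\sigma_j\leq1/m\leq1/2$. Since the record is constant on $\cS_j$, the norm of $z_j/\sigma_j$ lies in $[1-\delta/\sigma_j,1]\subseteq[1/2,1]$ on this tooth. By~\eqref{eq:close}, it is at most $1/m$ on all later teeth.

By the induction hypothesis, each of $\cS_2,\ldots,\cS_{m+1}$ contains a $(k,m)$-cascade. Placing the vectors $z_j/\sigma_j$ at a new first level above these $m$ cascades gives a $(k+1,m)$-cascade. \qed

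\section{Proof of Lemma~\ref{lem:agg}}\label{app:agg}

Let $B_t=\max_{s<t}|y_s|$, with $B_1=0$. Let $\bar y_t$ and $\bar p_{e,t}$ be $y_t$ and $p_{e,t}$ clipped to $[-B_t,B_t]$. For $\eta>0$, put
\[
\Phi_t(\eta)=-\frac1\eta\ln\sum_e\pi_e\exp\Bigl(-\eta\sum_{s\leq t}(\bar y_s-\bar p_{e,s})^2\Bigr)\,,
\]
which is non-increasing in $\eta$ by Jensen's inequality.

While $B_t=0$ we predict $0$, and all clipped losses vanish. Afterwards, let $\eta_t=1/(2B_t^2)$. The square loss is $\eta_t$-mixable on $[-B_t,B_t]$ \citep{Vovk01}. This means that we can choose $\hy_t\in[-B_t,B_t]$ such that, whatever $y_t$ is,
\[
(\bar y_t-\hy_t)^2\leq\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)\,.
\]
Since $\eta_t$ is non-increasing in $t$, these bounds sum to at most $\Phi_T(\eta_T)$. Clipping is $1$-Lipschitz, so for every $e$,
\[
\sum_{t=1}^T(\bar y_t-\hy_t)^2\leq\sum_{t=1}^T(y_t-p_{e,t})^2+2B^2\ln\frac1{\pi_e}\,.
\]
Finally, $(y_t-\hy_t)^2-(\bar y_t-\hy_t)^2\leq4B\,|y_t-\bar y_t|=4B(B_{t+1}-B_t)$, and these terms sum to at most $4B^2$. \qed

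\section{Some computations of depths: proof of Proposition~\ref{prop:depth}}\label{app:depth}

Definition~\ref{def:depth} makes sense for any family of norms on $\R^d$. The depth is not affected by a bounded distortion of the norms.

\begin{lemma}\label{lem:robust}
If every norm of a first family is $C$-close to some norm of a second family, then the depth of the second family is at least that of the first.
\end{lemma}

\begin{proof}
Take a $(k,M)$-cascade in the first family and replace each of its norms by a $C$-close one. The visible vectors now have norms in $[1/(2C),C]$. Color each leaf by the integers $p_1,\ldots,p_k$ such that its $l$-th visible vector has norm in $(2^{p_l-1},2^{p_l}]$. The number of colors depends only on $C$ and $k$. For $M$ large, Lemma~\ref{lem:color} gives an $m$-ary subtree of one color. Divide its vectors of level $l$ by $2^{p_l}\geq1/(2C)$. The first condition in~\eqref{eq:cascade} holds, and so does the second if $2C^2/M\leq1/m$.
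\end{proof}

\paragraph{Proof of (a).}
If $I/C\preceq A\preceq CI$ on $\cA$, any two of the norms are $C$-close. There is then no $(1,m)$-cascade with $m>2C$.

Conversely, assume that $r(\cA)=0$. For each $v\neq0$, the set $\{\ln|v|_A:A\in\cA\}$ is bounded. Otherwise, for every $m$, we could choose $A_1,\ldots,A_m$ with $|v|_{A_{i+1}}\leq|v|_{A_i}/m$, and the vectors $z_i=v/|v|_{A_i}$ would form a $(1,m)$-cascade. Applying this to a basis gives $|x|_A\leq C'\|x\|$ for all $x$ and $A$. The function $v\mapsto\inf_{A\in\cA}|v|_A$ is therefore Lipschitz. It is positive on the unit sphere, hence bounded away from $0$ there.

\paragraph{Proof of (b).}
By Lemma~\ref{lem:robust}, we may work with the norms $N_s$. Let $k=\dim W$. After renumbering the basis vectors $e_1,\ldots,e_d$, the coordinates $s_1,\ldots,s_k$ take arbitrary values on $W$. To the leaf $\xi\in[m]^k$, attach the point $s\in W$ with $\exp(s_l)=m^{-\xi_l}$ for $l\in[k]$. To a word of length $l$ ending with the letter $i$, attach the vector $m^ie_l$. Its norm is $m^{i-\xi_l}$, so~\eqref{eq:cascade} holds. The depth is thus at least $\dim W$.

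Conversely, suppose that $(k,m)$-cascades exist for all $m$. Color each leaf by a list $(i_1,\ldots,i_k)$ of coordinates at which the maxima defining the norms of its visible vectors are attained. By Lemma~\ref{lem:color}, some list is the color of all the leaves of a $(k,m)$-cascade, for arbitrarily large $m$.

Fix $l\in[k]$. In such a cascade, take two leaves $\xi$ and $\xi'$ with the same first $l-1$ letters and with $\xi_l<\xi'_l$. Let $s$ and $s'$ be their parameters. The two leaves share their first $l-1$ visible vectors, so
\[
\bigl|s_{i_j}-s'_{i_j}\bigr|\leq\ln2\qquad\text{for } j<l\,.
\]
The $l$-th visible vector $z$ of $\xi$ satisfies $\exp(s_{i_l})\,|z_{i_l}|\geq1/2$ and $\exp(s'_{i_l})\,|z_{i_l}|\leq1/m$. Hence $s_{i_l}-s'_{i_l}\geq\ln(m/2)$. As $m$ is arbitrarily large, the linear form $s\mapsto s_{i_l}$ on $W$ is not a linear combination of the forms $s\mapsto s_{i_j}$ with $j<l$. The $k$ forms are linearly independent, and $k\leq\dim W$.

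\paragraph{Proof of (c).}
Since $g-I$ is nilpotent and nonzero, there are vectors $e$ and $e'$ with $\|e\|=1$, $ge=e$ and $ge'=e'+e$. Then $g^n(e'-n'e)=e'+(n-n')e$ for all integers $n$ and $n'$.

Fix $k\geq1$ and $m\geq2$, and let $q$ be a large integer. For $l\in[k]$ and $i\in[m]$, put $p(l,i)=q^{m(k-l+1)-i+1}$. In lexicographic order, these numbers are $q^{mk},q^{mk-1},\ldots,q$. For a word $\eta$, let $n_\eta=\sum_lp(l,\eta_l)$, the sum being over its letters. Attach the matrix $A_{g^{n_\xi}}$ to the leaf $\xi$. For a word $\eta$ of length $l-1$ and a letter $i$, set
\[
z_{\eta i}=\frac34\cdot\frac{e'-n_\eta e}{p(l,i)}\,.
\]
If $\xi$ begins with $\eta$, the norm of $z_{\eta i}$ at the leaf $\xi$ equals
\[
\frac34\cdot\frac{\|e'+(n_\xi-n_\eta)e\|}{p(l,i)}\,,\qquad\text{where}\quad\frac{n_\xi-n_\eta}{p(l,\xi_l)}\longrightarrow1\quad\text{as } q\to\infty\,.
\]
This norm tends to $3/4$ if $i=\xi_l$, and to $0$ if $i<\xi_l$. For $q$ large enough, we obtain a $(k,m)$-cascade. \qed

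\end{document}
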